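# Polynomial-Time Learning of Arbitrary GMMs with Perturbed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every mixture of $k$ Gaussians on $\mathbb R^d$ becomes learnable in polynomial time once its mixing weights are slightly perturbed at random. The means and covariances remain worst-case. They need not be separated, the covariances need not be well conditioned or comparable, and there is no relation between $k$ and $d$. Our algorithm achieves total variation error $\varepsilon$ in time polynomial in $d$, $k$, $1/\varepsilon$, the inverse size of the perturbation, and the *logarithm* of the range of the parameters. If the components have small overlap, it also recovers them.

Diakonikolas, Kane, Pittas and Zarifis asked whether separated bounded covariance mixtures can be learned in polynomial time, and ruled this out for Statistical Query algorithms. Our result shows that their lower bound, and any other superpolynomial lower bound for density estimation of Gaussian mixtures with at most exponential parameter range, depends on finely tuned weights.

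## 1 Introduction

A Gaussian mixture model (GMM) is a distribution $P=\sum_{i=1}^k w_i\,\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^d$. Polynomially many samples determine $P$ in total variation distance, and for constant $k$ it can be learned in polynomial time [MV10, BS10]. For growing $k$, polynomial time is known when all covariances equal the identity. Liu and Li [LL22] and Diakonikolas and Kane [DK24] treat separated means, and Do and Dao [DD26] estimate the density without separation.

Unknown covariances are much harder. The "parallel pancakes" require superpolynomial time for Statistical Query (SQ) algorithms [DKS17], and for all algorithms under lattice assumptions [BRST21, GVV22]. Diakonikolas, Kane, Pittas and Zarifis [DKPZ23] showed that the obstruction persists when $\Sigma_i\preceq I$ and the means are far apart. At separation $k^{\eta}$ they proved an SQ lower bound of $d^{\Omega(1/\eta)}$, qualitatively matching the algorithms of [HL18, KSS18]. The best general upper bound, due to Chen and Kalavasis [CK26], is $d^{\mathrm{poly}(1/w_{\min})\log(1/\varepsilon)}$. It improves to $d^{O(\log^2(1/w_{\min})+\log(1/\varepsilon))}$ for well-conditioned mixtures.

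Smoothed analysis offers a way around such lower bounds [BCMV14, ABG+14, GHK15]. These works perturb the means or covariances, and they require $k$ to be at most polynomial in $d$. For general covariances, [GHK15] needs $d\gtrsim k^2$. Such perturbations also destroy any low-dimensional structure in the components.

In the hard instances above, the weights are chosen so that the low-degree moments of different components cancel. This suggests a much weaker form of smoothing.

> *Can every GMM be learned in time $\mathrm{poly}(d,k)$ after a small random perturbation of its $k$ weights alone?*

We answer this question affirmatively.

### 1.1 Our Results

**Definition 1.1 (Smoothed Weights).** The weights are *$\phi$-smoothed* if $w_i=\alpha_i/\sum_j\alpha_j$, where $\alpha_1,\dots,\alpha_k\in[1/\phi,1]$ are independent and have densities bounded by $\phi$.

An adversary fixes the means, the covariances and the laws of the $\alpha_i$. The weights are drawn once, and the learner receives samples from the resulting mixture. For example, multiplying arbitrary weights $w_i\ge w_{\min}$ by independent uniform factors in $[1-\rho,1+\rho]$, with $\rho\le1/2$, gives $\phi=O(1/(\rho w_{\min}))$.

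**Theorem 1.2 (Main Result, Informal).** *Suppose that $|\mu_i|\le2^\Gamma$ and $2^{-\Gamma}I\preceq\Sigma_i\preceq2^\Gamma I$ for all $i$, and that the weights are $\phi$-smoothed. Then $P$ can be learned to total variation error $\varepsilon$, with high probability, in time $\mathrm{poly}(d,k,\phi,\Gamma,1/\varepsilon)$.*

The formal statement is Theorem 3.1. Since condition numbers enter only through their logarithms, the theorem covers thin pancakes and components concentrated near arbitrary affine subspaces.

**Theorem 1.3 (Parameter Recovery, Informal).** *If in addition the components have inverse polynomially small pairwise overlap, then their weights and distributions can be recovered in the same time. In particular, this holds when $\Sigma_i\preceq I$ and the means are separated by $C\sqrt{\log(dk\phi\Gamma/\varepsilon)}$.*

When the other parameters are polynomial in $k$, this separation is $O(\sqrt{\log k})$, which is the statistical threshold already for spherical Gaussians [RV17]. In the same regime, [DKPZ23] gives a lower bound of $d^{\Omega(\log k/\log\log k)}$ for worst-case weights. That lower bound survives perturbations smaller than the query tolerance, so some dependence on $\phi$ is unavoidable for SQ algorithms.

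Three limitations should be noted. The hypothesis produced by Theorem 1.2 can be evaluated and sampled, but is not itself a GMM. The degree of the polynomial is a large absolute constant. Finally, as in [CK26], we count operations on real numbers and do not analyze bit complexity.

### 1.2 Overview of Techniques

We learn $P*\mathcal N(0,\sigma^2I)$ for a slowly decreasing sequence of noise levels. Using each level to obtain warm starts for the next is an idea of Gatmiry, Kelner and Lee [GKL24]. Given an accurate density at one level, we construct polynomially many functions whose span nearly contains the square root of every component at the next level. The positive semidefinite fitting method of [CK26] then gives the next density. The construction has three parts.

**Finding references.** We first need, for each component, an explicit Gaussian whose Hellinger affinity with it is $1/\mathrm{poly}$. A rotation-invariance test, in the spirit of the Kac–Bernstein theorem, selects samples from components with similar covariances. On these samples, a matrix form of de Bruijn's identity gives the average of the matrices $\log\Sigma_j$, up to an error controlled by the entropy of the label. We use this average in the usual iteration for the Karcher mean.

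**Using the random weights.** Relative to a reference Gaussian, split a sample into several noisy copies. Call a function an *annihilator* if, applied to one copy, it is uncorrelated with every function of the others. Suppose that $u$ and $u'$ are annihilators for two different values of $\alpha_i$. Their product on two copies annihilates both mixtures, and therefore annihilates their difference, which is the $i$-th component. A reflection positivity argument then shows that only polynomially many well-spaced values of $\alpha_i$ admit an annihilator that is not negligible on component $i$. For the remaining values, duality shows that random restrictions of the density span the functions we need.

**Self-correction.** The previous step loses a power in the accuracy, and its functions call the old density many times. Either effect would compound over the levels. The functions in question approximate quadratic phases $e^{\mathrm isQ}$. We use their random self-reducibility and the semigroup property in $s$ to amplify the accuracy, and then to rebuild them as small circuits that do not refer to the old density.

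## 2 Preliminaries

### 2.1 Notation and Gaussian Analysis

Let $n=\lceil Cdk\phi\Gamma/\varepsilon\rceil$, where $\Gamma\ge1$ and $C$ is a sufficiently large absolute constant, and let $L=\log n$. Thus $w_i\ge1/n$. All accuracy parameters are inverse polynomials in $n$. The constant in $e^{O(L)}$ never depends on these parameters, whereas the degree of $\mathrm{poly}(n)$ may. Arithmetic, elementary functions and Gaussian sampling have unit cost, and eigendecompositions have polynomial cost.

We write $\gamma$ for the standard Gaussian density, $\|\cdot\|_r$ for the norm of $L^r(\gamma)$, and $\langle u,F\rangle=\mathbf E_\gamma[uF]$. Lebesgue norms are written $\|\cdot\|_{L^1}$ and $\|\cdot\|_{L^2}$. The product $x\cdot y$ is bilinear on $\mathbb C^d$. Let $U_\varrho f(x)=\mathbf E_{y\sim\gamma}f(\varrho x+\sqrt{1-\varrho^2}\,y)$.

**Fact 2.1.** *(i) [Nel73] If $r=\varrho^{-2}\ge2$, then $\|U_\varrho f\|_r\le\|f\|_2$.*

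*(ii) If $Q$ is a real quadratic whose Hessian has operator norm at most $1/2$, then $\mathbf E_\gamma e^{Q-\mathbf EQ}\le e^{O(\mathbf{Var}\,Q)}$.*

*(iii) [Ver10] Let $s_t$ and $s'_t$ be the gradients of the log-densities of $p*\mathcal N(0,tI)$ and $p'*\mathcal N(0,tI)$. Then $\int_0^\infty\mathbf E|s'_t-s_t|^2\,dt\le2\,\mathrm{KL}(p'\|p)$, where the expectation is under $p'*\mathcal N(0,tI)$.*

Let $Z=a+Ag$, where $a$ and $A$ are complex, $\|\mathrm{Im}\,A\|_{\rm op}<1$, and $g$ is a real standard Gaussian. Completing the square gives
$$\mathbf E\,e^{Z\cdot x-Z\cdot Z/2}=\mathcal N(a,I+AA^\top)(x)/\gamma(x),\tag{1}$$
where the Gaussian density is continued analytically in its parameters. If $\|AA^\top\|_{\rm op}\le1/100$, then Fact 2.1(ii) bounds the $\|\cdot\|_{20}$-norm of (1) by
$$\exp\big(O(|a|^2+\|AA^\top\|_{\rm F}^2)\big).\tag{2}$$
For bounded $u$, define the entire function $\tilde u(z)=\mathbf E_\gamma[u(x)e^{z\cdot x-z\cdot z/2}]$.

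**Fact 2.2 (Two-Constants Theorem; see [Ran95]).** *Let $f$ be a holomorphic map from $\{|z|<4\}$ to a Banach space, with $\|f\|\le1$. Suppose that $\|f\|\le\eta$ on a real interval of length $h\le1$ inside $[-2,2]$. Then $\|f(z)\|\le\eta^{\Omega(1/\log(2/h))}$ for $|z|\le2$.*

### 2.2 Distances Between Covariances

For positive definite $A,B$, let $S(A,B)=\log\det\frac{A+B}2-\frac12\log\det(AB)$. Gaussians with covariances $A$ and $B$ satisfy $\int\sqrt{pp'}\le e^{-S(A,B)/2}$. Define
$$\|X\|_\star=\inf_{X=X_1+X_2}\Big(\frac{\|X_1\|_{\rm F}}{\sqrt L}+\frac{\|X_2\|_{\rm nuc}}L\Big),\qquad \mathrm{dist}(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_\star .$$
We have $S(A,B)=\sum_j\log\cosh(\frac12\log\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $A^{-1}B$. Hence $S(A,B)=O(L)$ if and only if $\mathrm{dist}(A,B)=O(1)$.

**Fact 2.3.** *(i) [Sra16] The function $\sqrt S$ is a metric.*

*(ii) [Bha03] As for every unitarily invariant norm, $\mathrm{dist}$ is a congruence-invariant metric, and $\|\log A-\log B\|_\star\le\mathrm{dist}(A,B)$.*

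### 2.3 Dictionaries

A *dictionary* $\mathcal W$ is a list of $\mathrm{poly}(n)$ complex functions bounded by $1$. It *represents* $F$ within $\eta$ in $\|\cdot\|_r$ if $\|F-\sum_Wc_WW\|_r\le\eta$ for some coefficients with $\sum|c_W|\le\mathrm{poly}(n)$. The algorithm need not know the coefficients. By the minimax theorem,
$$\min_{\sum|c_W|\le B}\Big\|F-\sum_W c_WW\Big\|_r=\sup_u\Big(|\langle u,F\rangle|-B\max_W|\langle u,W\rangle|\Big),\tag{3}$$
where $u$ ranges over bounded functions with $\|u\|_{r/(r-1)}\le1$. The next two lemmas, for a constant $r\ge2$, are proved in Appendix A.

**Lemma 2.4 (Sampling).** *Let $\Phi_y$ be a random function bounded by $1$, and draw $\mathrm{poly}(1/\eta)$ independent copies $\Phi_{y_b}$. With probability $1-\eta$, every $u$ as in (3) satisfies $\mathbf E_y|\langle u,\Phi_y\rangle|\le\max_b|\langle u,\Phi_{y_b}\rangle|+\eta$. In that case the copies represent $\mathbf E_y[h(y)\Phi_y]$ within $\eta$, for every $h$ with $|h|\le1$.*

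**Lemma 2.5 (Continuation).** *Let $z\mapsto F_z$ be holomorphic on $|z|<4$, with $\|F_z\|_r\le D$ for some $D\ge1$. If $\mathcal W$ represents $F_z$ within $\eta$ for all $z\in[0,h]$, where $h\le 1$, then it represents $F_z$ within $2D\eta^{\Omega(1/\log(2/h))}$ for all $|z|\le2$.*

## 3 Main Result: Proof of Theorem 1.2

A *$\kappa$-estimate of $p$ of size $B$* consists of a function $\hat p\ge0$, computable in time $B$, and an explicit mixture $\bar q$ of at most $B$ Gaussians, such that $\|\hat p-p\|_{L^1}\le\kappa$ and $\hat p\le B\bar q$. One can sample from the normalization of $\hat p$ by rejection.

**Theorem 3.1 (Density Estimation).** *Let $|\mu_i|\le2^\Gamma$ and $2^{-\Gamma}I\preceq\Sigma_i\preceq2^\Gamma I$, let the weights be $\phi$-smoothed, and let $\kappa=n^{-C}$ for any sufficiently large constant $C$. There is an algorithm that uses $\mathrm{poly}(n)$ samples and time and outputs a $\kappa$-estimate of $P$ of size $\mathrm{poly}(n)$. It succeeds with probability at least $1-1/n$ over the weights, the samples and its own randomness.*

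We state four propositions and deduce the theorem from them. In these statements, $p=\sum_iw_ip_i$ is a GMM with weights at least $1/n$ whose covariances have eigenvalues in $[e^{-2n},e^{2n}]$.

A *reference* is a positive definite matrix $N$ together with a finite set of *centers*. To compare it with a component, apply $N^{-1/2}$ to the space and write the component as $\mathcal N(\mu,\Sigma)$. In the analysis we use an eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$. Put $\beta=10^{-4}$. Coordinate $j$ is *wide* if $\lambda_j>1+\beta$, *narrow* if $\lambda_j<1-\beta$, and *bulk* otherwise. Wide and narrow coordinates are called *special*. Let
$$\mathcal E=\mu+\{v:\ v\text{ is supported on the wide coordinates},\ v^\top\Sigma^{-1}v\le L\}.$$

The reference *fits* the component if $S(I,\Sigma)\le C_0L$ and every point of $\mathcal E$ is within $C_0\sqrt L$ of a center. A center is *relevant* if it is within $C_0\sqrt L$ of $\mathcal E$. If the reference fits, there are $O(L)$ special coordinates, and every relevant center $m$ satisfies
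$$\sum_{\rm special}|\log\lambda_j|+\sum_{\rm bulk}(\lambda_j-1)^2+\sum_j\frac{(\mu_j-m_j)^2}{1+\lambda_j}=O(L).\tag{4}$$

**Proposition 3.2 (References).** *There are an integer constant $C_0$ and a law $\mathcal I(p)$ on lists of references, with at most $n^{C_0}$ centers in total, such that:*

1. *With probability $1-n^{-5}$, every component is fitted by some reference in the list.*
2. *An algorithm, given any $n^{-C_0}$-estimate of $p$ of size $B$, runs in time $\mathrm{poly}(n,B)$ and outputs a list whose law is within $n^{-5}$ of $\mathcal I(p)$ in total variation.*

The *basic phases* of a component at a relevant center $m$ are
$$q(x)=\frac12\sum_{\rm bulk}\Big(1-\frac1{\lambda_j}\Big)(x_j^2-1),\qquad \ell_m(x)=\sum_{\rm bulk}\frac{\mu_j-m_j}{\lambda_j}x_j,\qquad \zeta\cdot x\quad(\zeta\in\mathcal Z).$$
Here $\mathcal Z$ is the set of real vectors supported on the special coordinates with $\sum_j\min(1,\lambda_j)\zeta_j^2\le L$.

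**Proposition 3.3 (Random Weights).** *For every constant $A$ there is a constant $A'$ with the following property. Fix the components, an index $i$, a reference that fits $p_i$, a relevant center $m$, and all $\alpha_j$ with $j\ne i$. These data determine an exceptional set of Lebesgue measure at most $n^{-A}$.*

*Given $N$, $m$ and any $n^{-A'}$-estimate of $p$, one can construct a dictionary in polynomial time. If $\alpha_i$ is not exceptional, then with probability $1-n^{-A}$ it represents $e^{\mathrm isQ}$ within $n^{-A}$ in $\|\cdot\|_4$, for every basic phase $Q$ and all $s\in[-1,1]$.*

**Proposition 3.4 (Self-Correction).** *There is a constant $A_1$ such that the following holds for all constants $A$ and $J$. From a dictionary $\mathcal W$ one can construct, with $\mathrm{poly}(n)$ operations and evaluations of $\mathcal W$, a dictionary $\mathcal U$ supported on $\{|x|\le n\}$. Evaluating $\mathcal U$ takes time $\mathrm{poly}(n)$ and makes no calls to $\mathcal W$. With probability $1-n^{-A}$, it has the following property.*

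*Let $Q_0=q$ and let $Q_1,Q_2,Q_3$ be linear basic phases. Suppose that $\mathcal W$ represents every $e^{\mathrm isQ_j}$, $s\in[-1,1]$, within $n^{-A_1}$ in $\|\cdot\|_4$. Then $\mathcal U$ represents $\exp(\mathrm i\sum_js_jQ_j)$ within $n^{-A}$ in $\|\cdot\|_2$, for all $s_0\in[-1,1]$ and $s_1,s_2,s_3\in[-J,J]$.*

The last proposition is the fitting method of [CK26] for a general family of functions. Its proof is in Appendix A.

**Proposition 3.5 (Fitting).** *Let $\bar q$ be an explicit Gaussian mixture of polynomial size with $\mathbf E_p\log_+^2(p/\bar q)\le e^{O(L)}$. Let $D_1,\dots,D_M$ be polynomially many efficiently computable functions with $|D_b|^2\le\mathrm{poly}(n)\,\bar q$. Suppose that each $\sqrt{p_i}$ is within $\eta$ in $L^2$ of a combination of the $D_b$ with polynomially bounded coefficients, where $\eta$ is a sufficiently large power of $\kappa/n$. Then a $\kappa/2$-estimate of $p$ of polynomial size can be computed from samples in polynomial time, with probability $1-n^{-5}$.*

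**Proof of Theorem 3.1.** For $0\le l\le2n^3$, let $\sigma_l^2=e^n(1-n^{-2})^l$ and $p^{(l)}=P*\mathcal N(0,\sigma_l^2I)$. We can sample from each $p^{(l)}$. The first is within $e^{-n/4}$ of $\mathcal N(0,e^nI)$, and the last is within $e^{-n/4}$ of $P$. It therefore suffices to turn a $\kappa$-estimate of $p=p^{(l)}$ into a $\kappa/2$-estimate of $p^+=p^{(l+1)}$. One round does the following.

1. Compute references by Proposition 3.2.
2. For each reference, apply Proposition 3.3 at each of its centers, with $A=\max(A_1,2C_0+10)$. Let $\mathcal W$ be the union of the resulting dictionaries.
3. Convert each $\mathcal W$ into $\mathcal U$ by Proposition 3.4.
4. For each reference and each pair $m_0,m_1$ of its centers, put $m=(1-J)m_0+Jm_1$, where $J$ is a constant. In the coordinates of the reference, form the functions $D(m+x)=\sqrt{\gamma(x)}\,x^\nu U(x)$, for $U\in\mathcal U$ and monomials $x^\nu$ of bounded degree.
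5. Apply Proposition 3.5 to $p^+$ and these functions. Take $\bar q$ to be the uniform mixture of the Gaussians $\gamma(\cdot-m)$ from step 4.

We take $\kappa\le\min(n^{-A'},n^{-C_0}/2)$. The new estimate makes no calls to the old one, so a single polynomial bounds the size in all rounds.

*The weights are not exceptional.* The references depend on the weights, so this needs an argument. Round every $\alpha_j$ up to a multiple $\bar\alpha_j$ of $n^{-C_0-2}$, and let $\bar p$ be the mixture with the rounded weights. A $\kappa$-estimate of $p$ is also an $n^{-C_0}$-estimate of $\bar p$. Hence, conditionally on $\alpha$ and on any successful history, the law of the list is within $n^{-5}$ of $\mathcal I(\bar p)$.

Whether a weight is exceptional depends only on $\alpha$ and the list. At a cost of $n^{-5}$, we may therefore bound its probability assuming that the list is a function of $\bar\alpha$ and an independent seed. Fix the seed and the $\alpha_j$ with $j\ne i$. There are then at most $n^{C_0+2}$ possible lists, each with at most $n^{C_0}$ centers. So some weight is exceptional with probability at most $k\phi\,n^{2C_0+2-A}\le n^{-5}$.

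Each round thus fails with probability $O(n^{-5})$, provided the hypotheses of Proposition 3.5 hold. We now verify them.

*Representing $\sqrt{p_i}$.* Use the coordinates of a reference that fits $p_i=\mathcal N(\mu,\Sigma)$. Let $\Sigma'$ be $\Sigma$ with its wide eigenvalues replaced by $1$. Then
$$\sqrt{p_i}=\Big(\frac{\det\Sigma}{\det\Sigma'}\Big)^{1/4}\mathbf E_{\mu'\sim\mathcal N(\mu,\,2(\Sigma-\Sigma'))}\sqrt{\mathcal N(\mu',\Sigma')}.$$
The prefactor is $e^{O(L)}$. Discarding all $\mu'\notin\mu+J(\mathcal E-\mu)$ costs $e^{O(L)-J^2L/8}$ in $L^2$.

For each remaining $\mu'$, choose relevant centers $m_0$ near $\mu$ and $m_1$ near $\mu+(\mu'-\mu)/J$. The point $m=(1-J)m_0+Jm_1$ satisfies $|\mu'-m|=O(J\sqrt L)$. Let $v$ be the wide part of $\mu'-m$, and put
$$Q=\tfrac12\big(q+(1-J)\ell_{m_0}+J\ell_{m_1}+v\cdot x\big).$$
Computing coordinate by coordinate gives
$$\sqrt{\mathcal N(\mu',\Sigma')(m+x)}=c\,\sqrt{\gamma(x)}\;e^{Q(x)}\;\mathbf E_\zeta\,e^{\mathrm i\zeta\cdot(x-x_0)}.$$
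Here $c\le e^{O(J^2L)}$, $x_0$ is a real vector, and $\zeta$ is a centered Gaussian on the narrow coordinates with variances $(\lambda_j^{-1}-1)/2$. Discarding all $\zeta\notin J'\mathcal Z$ costs $e^{O(J^2L)-J'^2L/4}$.

For the remaining $\zeta$, Proposition 3.4 with large enough constants shows that $\mathcal U$ represents $e^{\mathrm isQ+\mathrm i\zeta\cdot x}$ for $s\in[0,1]$, to any prescribed inverse polynomial accuracy. This function is holomorphic in $s$, with $\|\cdot\|_2$-norm $e^{O(J^2L)}$ for $|s|<4$. By Lemma 2.5 the same conclusion holds at $s=-\mathrm i$.

Now average over $\zeta$ and $\mu'$. Choosing $J$, then $J'$, then the accuracy of $\mathcal U$, we obtain a combination $\psi$ of the functions $D$ for which $\|\psi-\sqrt{p_i}\|_{L^2}$ is any prescribed inverse polynomial.

*Passing to $p_i^+$.* We have $p_i^+\le2p_i$ and $\sqrt{p_i^+}=e^h\sqrt{p_i}$, where $h$ is a quadratic with
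$$|h(x)|\le n^{-2}\big(d+(x-\mu)^\top\Sigma^{-1}(x-\mu)\big).$$
Let $T=\sum_{j\le t}h^j/j!$ for a constant $t$. Then $\|(e^h-T)\sqrt{p_i}\|_{L^2}\le n^{-t}$, and $|T|\le e^{O(tL)}$ on the support of $\psi$. Therefore
$$\big\|T\psi-\sqrt{p_i^+}\big\|_{L^2}\le n^{-t}+e^{O(tL)}\|\psi-\sqrt{p_i}\|_{L^2}.$$
Choosing $t$ first, and then the accuracy of $\psi$, makes this at most $\eta$. The function $T\psi$ is a combination of the functions $D$ with polynomially bounded coefficients.

Finally, for each $i$ the mixture $\bar q$ contains a Gaussian located at a relevant center of a fitting reference. By (4), this gives $\mathbf E_{p^+}\log_+^2(p^+/\bar q)\le e^{O(L)}$. ∎

### 3.1 Finding References: Proof of Proposition 3.2

We define $\mathcal I(p)$ by an ideal algorithm that knows $p$, and simulate it afterwards. Let $O=\frac23\mathbf 1\mathbf 1^\top-I_3$ act on triples of points. It is an orthogonal involution that fixes $\mathbf 1$, so it preserves each $p_i^{\otimes3}$. Write $\Pi=p^{\otimes3}$. The ideal algorithm runs $n^8$ independent trials, each of which outputs one reference.

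1. Draw $x_1,x_2\sim p$. Let $\nu$ be the density proportional to $\chi p$, where
$$\chi(x)=\max\Big\{n^{-20},\ \min\Big\{1,\frac{\Pi(O(x,x_1,x_2))}{\Pi(x,x_1,x_2)}\Big\}\Big\}.$$
2. Starting from $N=I$, apply $n^5$ times the update $N\leftarrow N^{1/2}\exp\big(n^{-4}(H(N)+\Xi)\big)N^{1/2}$. Here $\Xi$ is a fresh symmetric matrix with $\mathcal N(0,n^{-2})$ entries, and
$$H(N)=\int_{e^{-n^3}}^{e^{n^3}}\Big(\frac I{1+t}-\mathcal J_t\Big)dt,$$
where $\mathcal J_t$ is the Fisher information matrix of $Y=N^{-1/2}X+\sqrt t\,G$, with $X\sim\nu$ and $G\sim\gamma$.
3. In the coordinates where $N=I$, generate $e^{O(L)}$ centers as follows. Draw $t$ uniformly from $[1,2]$ and $y=X+\sqrt t\,G$ with $X\sim p$. Output $y+(1+t)\hat s$, where $\hat s$ is the average of $-G'/\sqrt t$ over $e^{O(L)}$ draws $G'$ from the law of $G$ given $y$.

The score of $Y$ is $-\mathbf E[G\mid Y]/\sqrt t$. Hence
$$t\,\mathcal J_t=\mathbf E[GG'^\top]\preceq I,\tag{5}$$
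where $G$ and $G'$ are conditionally independent copies given $Y$. Write $\nu=\sum_j\pi_j\nu_j$, where $\nu_j$ is the density proportional to $\chi p_j$.

**Claim 3.6.** *For each $i$, with probability at least $n^{-7}$, step 1 gives $\sum_j\pi_j\,\mathrm{dist}(\Sigma_i,\Sigma_j)=O(1)$.*

*Proof.* With probability at least $n^{-2}$, both $x_1$ and $x_2$ come from $p_i$. Condition on this event, and write $p_{abc}=p_a\otimes p_b\otimes p_c$. Both $\Pi$ and $\Pi\circ O$ dominate $w_i^3p_{iii}$. By Cauchy–Schwarz,
$$\mathbf E\int\chi p\ \ge\ w_i^4\int p_{iii}^2/\Pi\ \ge\ n^{-4}.$$
So $\int\chi p\ge n^{-4}/2$ with probability at least $n^{-4}/2$.

Next we bound the mass retained from component $j$. Let $K$ be the covariance of $p_{jii}\circ O$, and let $R$ negate the first point of a triple. We may assume that $\Sigma_i=I$ and $\Sigma_j$ is diagonal. A coordinate with eigenvalue $\lambda$ contributes the block $I_3+(\lambda-1)oo^\top$ to $K$, where $o=(-1,2,2)/3$. Since $o\cdot Ro=7/9$,
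$$S(K,RKR)=\sum_\lambda\log\Big(1+\frac{32}{81}\cdot\frac{(\lambda-1)^2}{4\lambda}\Big)\ge\frac{64}{81}\,S(\Sigma_i,\Sigma_j).$$
Any block-diagonal $K'$ satisfies $RK'R=K'$, so Fact 2.3(i) gives $S(K,K')\ge\frac14S(K,RKR)$. Thus $p_{jii}\circ O$ has affinity at most $e^{-S(\Sigma_i,\Sigma_j)/11}$ with every $p_{abc}$. Using $\Pi\ge n^{-3}p_{jii}$, we get
$$\mathbf E\int(\chi-n^{-20})\,p_j\le n^3\int\min(p_{jii},\Pi\circ O)\le n^6e^{-S(\Sigma_i,\Sigma_j)/11}.$$

By Markov's inequality, the components with $S(\Sigma_i,\Sigma_j)\ge500L$ retain total mass at most $2n^{-20}$, except with probability $n^{-10}$. Their total weight in $\nu$ is then $O(n^{-16})$. The claim follows because all distances are $O(n^2)$. ∎

**Claim 3.7.** *Use the coordinates where $N=I$, and suppose that $\|\log\Sigma_j\|_{\rm op}=O(n^2)$ for all $j$. Then $\|H(N)-\sum_j\pi_j\log\Sigma_j\|_\star=O(1)$.*

*Proof.* Let $s_t$, $s_{j,t}$ and $s^0_{j,t}$ be the scores of $\nu$, $\nu_j$ and $p_j$ after convolution with $\mathcal N(0,tI)$. Let $\mathbf E_j$ denote expectation under $\nu_j*\mathcal N(0,tI)$, and let $\mathcal J_{j,t}$ be its Fisher information matrix. The score $s_t$ is the posterior average of the $s_{j,t}$, so
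$$\sum_j\pi_j\mathcal J_{j,t}-\mathcal J_t=\sum_j\pi_j\,\mathbf E_j(s_{j,t}-s_t)^{\otimes2}.$$
This matrix is positive semidefinite. By Fact 2.1(iii), its integral over $t$ has trace at most $2\sum_j\pi_j\mathrm{KL}(\nu_j\|\nu)\le2\log k$.

Let $M_j$ be the second moment matrix of $\nu_j$ about $\mu_j$. Integration by parts gives
$$\mathcal J_{j,t}=(\Sigma_j+tI)^{-1}+\mathbf E_j(s_{j,t}-s^0_{j,t})^{\otimes2}-A_tE_jA_t,$$
where $A_t=\Sigma_j^{1/2}(\Sigma_j+tI)^{-1}$ and $E_j=\Sigma_j^{-1/2}M_j\Sigma_j^{-1/2}-I$. Since $\chi\ge n^{-20}$, we have $\mathrm{KL}(\nu_j\|p_j)\le20L$. The integral of the middle term therefore has trace at most $40L$.

By the maximum entropy property of Gaussians, the eigenvalues $e$ of $E_j$ satisfy $\sum(e-\log(1+e))\le40L$. Hence $\|E_j\|_\star=O(1)$. Since $\int A_t^2\,dt\preceq I$, the map $E\mapsto\int A_tEA_t\,dt$ increases neither the Frobenius nor the nuclear norm.

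Finally, $\int_0^\infty\big(\frac1{1+t}-\frac1{\lambda+t}\big)dt=\log\lambda$, and restricting the range of $t$ causes an exponentially small error. ∎

**The iteration converges.** Suppose that the event of Claim 3.6 holds. Initially $\mathrm{dist}(N,\Sigma_i)=O(n^2/L)$. The inequality below preserves this bound, so Claim 3.7 applies at every step.

In the coordinates where $N=I$, let $X=\log\Sigma_i$, $H'=H(N)+\Xi$ and $\theta=n^{-4}$. The two claims and Fact 2.3(ii) give $\|H'-X\|_\star=O(1)$, except with exponentially small probability. Both $\theta H'$ and $\theta X$ have operator norm $O(1/n)$. Hence $\mathrm{dist}(e^{\theta H'},e^{\theta X})=O(\|e^{\theta H'}-e^{\theta X}\|_\star)=O(\theta)$, and
$$\mathrm{dist}(e^{\theta H'},\Sigma_i)\le(1-\theta)\,\mathrm{dist}(I,\Sigma_i)+O(\theta).$$
After $n^5$ steps the distance is $O(1)$, so $S(N,\Sigma_i)=O(L)$.

**The centers cover $\mathcal E$.** Fix $\mu'\in\mathcal E$, and let $p'=\mathcal N(\mu',\Sigma')$ with $\Sigma'$ as in the proof of Theorem 3.1. Then $\mathrm{KL}(p'\|p)\le\mathrm{KL}(p'\|p_i)+L=O(L)$.

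Draw $t$ uniformly from $[1,2]$ and $y\sim p'*\mathcal N(0,tI)$. Let $s'_t$ and $s_t$ be the scores of the smoothed $p'$ and $p$. We have
$$y+(1+t)s'_t(y)-\mu'=(\Sigma'-I)(\Sigma'+tI)^{-1}(y-\mu'),$$
whose mean square is at most $\|\Sigma'-I\|_{\rm F}^2=O(L)$. Fact 2.1(iii) gives $\mathbf E|s_t-s'_t|^2=O(L)$. Thus $|y+(1+t)s_t(y)-\mu'|=O(\sqrt L)$ with probability at least $1/2$.

By the KL bound, the same event has probability $e^{-O(L)}$ when $y$ is generated from $p$. With enough posterior draws, the event $|\hat s-s_t(y)|>1$ has much smaller probability. So step 3 finds a center near $\mu'$ with overwhelming probability. The set $\mathcal E$ has a $\sqrt L$-net of size $\prod_{\rm wide}3\sqrt{\lambda_j}=e^{O(L)}$, and a union bound proves part 1.

**Simulation.** Run the same algorithm with the normalized $\hat p$ in place of $p$. We have
$$\chi\Pi=\max\{n^{-20}\Pi,\ \min(\Pi,\Pi\circ O)\},$$
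which is Lipschitz in $\Pi$ in the $L^1$ norm. Since $\int\chi p\ge n^{-20}$, the resulting density $\hat\nu$ satisfies $\mathbf E\|\hat\nu-\nu\|_{L^1}=O(n^{20-C_0})$.

Both $\hat p$ and $\hat\nu$ are at most $B'\bar q$, where $B'=2n^{20}B$. We can therefore sample from their posteriors given $y$ by rejection from the explicit posterior of $\bar q$. For any $\eta$, the acceptance rate is at least $\eta/B'$, except with probability $\eta$ over $y$.

If two priors are close in total variation, so are their posteriors on average over $y$. Steps 1 and 3 can thus be coupled exactly with their ideal versions. In step 2, we use (5) and sample $\log t$ uniformly to estimate $H(N)$ to any fixed inverse polynomial accuracy, provided $C_0$ is large enough. After adding $\Xi$, the real and ideal updates can also be coupled exactly. The ideal algorithm makes a fixed polynomial number of draws, so a large $C_0$ gives part 2. ∎

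### 3.2 Using the Random Weights: Proof of Proposition 3.3

Use the coordinates where $N=I$ and $m=0$, and write $\ell=\ell_m$. We choose inverse polynomials $\eta,\delta,1/K,\tau,\tau',n^{-A'}$ in this order, each sufficiently small compared with the previous ones. Put
$$r=p_i/\gamma,\qquad r_0=\sum_{j\ne i}\alpha_jp_j/\gamma,\qquad \rho_t=\min(r_0+tr,\ K)\quad(0\le t\le1).$$
Let $c$ range over a grid of mesh $\eta$ in $[1/80,1/40]$. A bounded function $u$ with $\|u\|_{8/7}\le1$ is a *$(t,c)$-annihilator* if
$$\Big\|\,y\mapsto\mathbf E_{x\sim\gamma}\big[u(x)\,\rho_t(cx+\sqrt{1-c^2}\,y)\big]\Big\|_{10}\le\tau.$$

**The dictionary.** It consists of the functions
$$W(x)=\frac1{nK}\,\min(\hat p/\gamma,\,K')\big(cx+\sqrt{1-c^2}\,y_b\big),$$
where $K'$ ranges over a grid of mesh $\tau'$ in $[0,nK]$, and the $y_b$ are polynomially many standard Gaussian points.

Let $\alpha=\sum_j\alpha_j\in[1/n,n]$. Then $\rho_{\alpha_i}=\alpha\min(p/\gamma,K/\alpha)$, and $\|(\hat p-p)/\gamma\|_1\le n^{-A'}$. All clipped functions are polynomially bounded, so small $\|\cdot\|_1$-errors give small $\|\cdot\|_{10}$-errors. By Lemma 2.4, every bounded $u$ with $\|u\|_{8/7}\le1$ and $\max_W|\langle u,W\rangle|\le\tau'$ is an $(\alpha_i,c)$-annihilator for all $c$ in the grid. In view of (3), it remains to show that such $u$ are nearly orthogonal to the functions we want to represent.

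#### 3.2.1 Few Weights Are Exceptional

Fix $c$ and a vector $\zeta_0\in\mathcal Z$ supported on the narrow coordinates. Let $\xi=-\zeta_0/c$, so that $|\Sigma\xi|^2\le\xi^\top\Sigma\xi=O(L)$. Define
$$Z=\mu+\mathrm i\Sigma\xi+(\Sigma-I)^{1/2}g,\qquad g\sim\gamma,$$
where the square root is imaginary on the coordinates with $\lambda_j<1$. By (1),
$$r(x)e^{\mathrm i\xi\cdot x}=e^{\mathrm i\xi\cdot\mu-\xi^\top\Sigma\xi/2}\;\mathbf E\,e^{Z\cdot x-Z\cdot Z/2}.\tag{6}$$

Let $c'=\sqrt{1-4c^2}$, and let $f(v)=e^{-|v_+|^2}$, where $v_+$ is the wide part of $v$. The wide coordinates of $Z$ are real, so
$$\omega=\tilde f(c'Z)=\prod_{\rm wide}3^{-1/2}e^{-c'^2Z_j^2/3}$$
is positive. By (4), $\mathbf E\,\omega\ge e^{-O(L)}$. Let $\mathbf E_\omega$ denote expectation reweighted by $\omega/\mathbf E\,\omega$. For a function $u$, let $u^\circ=ue^{\mathrm i\zeta_0\cdot x}$ and $F_u=\widetilde{u^\circ}$.

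**Lemma 3.8.** *Consider the set of $t\in[0,1]$ that admit a $(t,c)$-annihilator $u$ with $\mathbf E_\omega|F_u(cZ)|^2\ge\eta$. This set is covered by $e^{O(L)}\eta^{-2}$ intervals of length $2\delta$.*

*Proof.* Let $t_1,\dots,t_M$ be $\delta$-separated points of the set, with annihilators $u_1,\dots,u_M$. It suffices to bound $M$.

*Reflection.* Let $\mathsf J$ negate the coordinates with $\lambda_j<1$. Then $\overline Z=\mu+\mathsf J(Z-\mu)$. Define
$$u^*(v)=\overline{u^\circ\big(c\mu+\mathsf J(v-c\mu)\big)}.$$
A change of variables gives $\widetilde{u^*}(cZ)=\overline{F_u(cZ)}$. The reflection is a linear isometry followed by a shift of length $O(\sqrt L)$. By Hölder's inequality, $\|u^*\|_{10/9}\le e^{O(L)}\|u\|_{8/7}$.

*Splitting.* Let $V_1,\dots,V_5$ be independent standard Gaussians, and let $X=c(V_1+\dots+V_4)+c'V_5$. Put
$$\Psi_{ab}=u_a^\circ(V_1)\,u_b^\circ(V_2)\,u_a^*(V_3)\,u_b^*(V_4)\,f(V_5)\,e^{\mathrm i\xi\cdot X}.$$
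The function $e^{Z\cdot X-Z\cdot Z/2}$ factors over the five copies. So (6) gives
$$\big|\mathbf E[r(X)\Psi_{ab}]\big|=e^{-\xi^\top\Sigma\xi/2}\;\mathbf E\big[\omega\,|F_{u_a}(cZ)|^2\,|F_{u_b}(cZ)|^2\big].\tag{7}$$
Fubini's theorem applies because $\Psi_{ab}$ is bounded and $\mathbf E\,e^{|\mathrm{Im}Z|^2/2}<\infty$.

*Integrability.* We claim that
$$\|r(X)f(V_5)\|_{20}\le e^{O(L)}.\tag{8}$$
The function factors over coordinates, and the bulk factor is bounded by (2). A narrow coordinate contributes at most $\lambda_j^{-1/2}e^{\mu_j^2/(2\beta)}$ pointwise. A wide coordinate contributes at most $e^{X_j^2/2-V_{5,j}^2}\le e^{4c^2G_j^2}$, where $G=(V_1+\dots+V_4)/2$ is standard. This has bounded $\|\cdot\|_{20}$-norm since $80c^2<1/2$. Now (8) follows from (4).

Since the $V$'s are independent, (8) and Hölder's inequality bound (7) by $e^{O(L)}$ for all $a,b$.

*Orthogonality.* Let $a\ne b$. Since $c\xi=-\zeta_0$, the dependence of $\Psi_{ab}$ on $V_1$ and $V_2$ is exactly $u_a(V_1)u_b(V_2)$. Integrating first over $V_1$, or first over $V_2$, the definition of an annihilator gives
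$$|\mathbf E[\rho_{t_a}(X)\Psi_{ab}]|\le e^{O(L)}\tau,\qquad|\mathbf E[\rho_{t_b}(X)\Psi_{ab}]|\le e^{O(L)}\tau.$$
The quotient $(\rho_{t_a}-\rho_{t_b})/(t_a-t_b)$ lies between $0$ and $r$. It equals $r$ outside the set $\{r_0+r>K\}$, which has Gaussian measure at most $k/K$. By (8),
$$|\mathbf E[r(X)\Psi_{ab}]|\le e^{O(L)}\vartheta,\qquad \vartheta=\tau/\delta+K^{-1/20}.$$

Combining these bounds with (7) and Cauchy–Schwarz,
$$M^2\eta^2\le\mathbf E_\omega\Big(\sum_a|F_{u_a}(cZ)|^2\Big)^2\le e^{O(L)}(M+M^2\vartheta).$$
For $1/K$ and $\tau$ small enough, this forces $M\le e^{O(L)}\eta^{-2}$. ∎

By (4), the narrow part of $\mathcal Z$ has a $\sqrt L$-net of size $e^{O(L)}$. We define the exceptional set to be the union of the sets in Lemma 3.8, over all $c$ in the grid and all $\zeta_0$ in this net. Its measure is at most $e^{O(L)}\eta^{-3}\delta\le n^{-A}$.

#### 3.2.2 From Annihilators to Phases

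Suppose that $\alpha_i$ is not exceptional and that $u$ is an $(\alpha_i,c)$-annihilator for every $c$ in the grid. Fix $\zeta_0$ in the net and write $F=F_u$. Then $\mathbf E_\omega|F(cZ)|^2<\eta$ for all these $c$.

We need an a priori bound. Let $a$ be a complex vector, and let $\Lambda$ be a complex diagonal matrix with entries of modulus at most $1/15$. Then
$$\mathbf E|F(a+\Lambda g)|^2\le\exp\Big(O\Big(|a|^2+\sum_j|\Lambda_{jj}|^4\Big)\Big).\tag{9}$$
Indeed, the left side is the pairing of $u^\circ\otimes\overline{u^\circ}$ with the function (1) on $\mathbb R^{2d}$, taken for the vector $(a+\Lambda g,\ \overline{a+\Lambda g})$. So (9) follows from (2) and $\|u^\circ\|_{8/7}\le1$.

Let $Z_b$ be the bulk part of $Z$, and let $\mathcal H$ be the space of square-integrable functions of $Z_b$. Under $\mathbf E_\omega$, the special part of $cZ$ is independent of $Z_b$ and has the form $a_0+\Lambda g$. Here $|a_0|^2=O(L)$ by (4), and the entries of the diagonal matrix $\Lambda$ have moduli between a positive constant and $1/32$.

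Let $v$ be any complex vector on the special coordinates with $|v|\le2\sqrt L$. Consider the holomorphic map
$$z\mapsto\mathbf E_g\,F(cZ_b+v+z\Lambda g)\in\mathcal H,$$
where $g$ ranges over the special coordinates. By (9), its norm is $e^{O(L)}$ for $|z|<2$. For real $z\in[1/2,1]$, a contour shift rewrites it as $\mathbf E_g[F(cZ_b+a_0+\Lambda g)h(g)]$, where $h=\mathcal N(\Lambda^{-1}(v-a_0),z^2I)/\gamma$. There are $O(L)$ special coordinates, so $\|h\|_2\le e^{O(L)}$. The norm is therefore at most $e^{O(L)}\sqrt\eta$ on this interval. Fact 2.2, rescaled and applied at $z=0$, yields
$$\|F(cZ_b+v)\|_{\mathcal H}\le e^{O(L)}\eta^{\Omega(1)}.$$

The map $z\mapsto F(zZ_b+v)$ is holomorphic, with norm $e^{O(L)}$ on $|z|<4$ by (9). It is small on the grid, and hence on all of $[1/80,1/40]$ by Cauchy's estimate. A second application of Fact 2.2 gives
$$\|F(zZ_b+v)\|_{\mathcal H}\le e^{O(L)}\eta^{\Omega(1)}\qquad(|z|\le2).\tag{10}$$

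Let $r_b$ be the bulk factor of $r$. By (1),
$$\mathbf E_\gamma\big[u^\circ(x)\,e^{v\cdot x-v\cdot v/2}\,r_b(zx)\big]=\mathbf E\big[F(zZ_b+v)\,e^{(z^2-1)Z_b\cdot Z_b/2}\big].$$
Put $T=\sum_{\rm bulk}(\lambda_j-1)$. By (4), $r_b(zx)=\exp\big(z\ell+z^2q+(z^2-1)T/2+O(L)\big)$, where the last term does not depend on $x$. By Fact 2.1(ii), $e^{(z^2-1)(Z_b\cdot Z_b-T)/2}$ has norm $e^{O(L)}$ in $\mathcal H$. Cancel the factor $e^{(z^2-1)T/2}$ and apply Cauchy–Schwarz and (10).

Every $\zeta\in\mathcal Z$ is within $2\sqrt L$ of some $\zeta_0$ in the net, and we take $v=\mathrm i(\zeta-\zeta_0)$. We obtain
$$|\langle u,\ e^{z\ell+z^2q+\mathrm i\zeta\cdot x}\rangle|\le e^{O(L)}\eta^{\Omega(1)}\qquad(|z|\le2,\ \zeta\in\mathcal Z).$$
By (3), the dictionary represents all these functions within $e^{O(L)}\eta^{\Omega(1)}$ in $\|\cdot\|_8$. Their norms are $e^{O(L)}$.

Finally, add all pairwise products to the dictionary. The choice $z=0$ gives $e^{\mathrm is\zeta\cdot x}$. With $\zeta=0$, the product of the functions for $z$ and $-z$ is $e^{2z^2q}$, and the product for $z$ and $\mathrm iz$ is $e^{(1+\mathrm i)z\ell}$. Solving $2z^2=\mathrm is$ and $(1+\mathrm i)z=\mathrm is$ gives the other two phases, with error $e^{O(L)}\eta^{\Omega(1)}\le n^{-A}$ in $\|\cdot\|_4$. ∎

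### 3.3 Self-Correction: Proof of Proposition 3.4

Let $\Omega_0=\{|x|\le n\}$. Its complement has Gaussian measure at most $e^{-n}$, and every basic phase is bounded by $e^{O(L)}$ on it.

**Lemma 3.9 (Amplification).** *There is a constant $A_1$ such that, for every inverse polynomial $\eta\le n^{-A_1}$, one can enlarge any dictionary $\mathcal W$ to a dictionary $\mathcal W'$ with the following property.*

*Let $Q$ be either $q$ or a constant multiple of a linear basic phase. Suppose that $\mathcal W$ represents $e^{\mathrm isQ}$ within $\eta$ in $\|\cdot\|_4$ for all $s\in[-1,1]$. Then $\mathcal W'$ represents these functions within $\eta^2$ in $\|\cdot\|_8$. If $Q$ is linear, the conclusion holds for all $s\in[-2,2]$.*

*Proof.* Let $1/\varrho$ be a large integer constant, and let $r=\varrho^{-2}$.

*Step 1: improving integrability.* Let $f=e^{\mathrm isQ}+e$ be a representation, and put $x_\pm=\pm\varrho x+\sqrt{1-\varrho^2}\,y$. If $Q$ is linear, then
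$$\mathbf E_y\big[f(x_+)\,e^{-\mathrm is\sqrt{1-\varrho^2}\,Q(y)}\big]$$
differs from $e^{\mathrm is\varrho Q(x)}$ by at most $U_\varrho|e|$. If $Q=q$, then $q(x_+)+q(x_-)=2\varrho^2q(x)+2(1-\varrho^2)q(y)$. Hence
$$\mathbf E_y\big[f(x_+)f(x_-)\,e^{-2\mathrm is(1-\varrho^2)q(y)}\big]$$
differs from $e^{2\mathrm is\varrho^2q(x)}$ by at most $\sum_\pm U_{\pm\varrho}(|e|+|e|^2)$. By Fact 2.1(i), both errors are at most $4\eta$ in $\|\cdot\|_r$.

Add to the dictionary the functions $W(x_+)$ and $W(x_+)W'(x_-)$, for $W,W'\in\mathcal W$ and polynomially many random $y$. By Lemma 2.4, it now represents $e^{\mathrm isQ}$ within $5\eta$ in $\|\cdot\|_r$. This holds for $|s|\le\varrho$ if $Q$ is linear, and for $|s|\le2/r$ if $Q=q$.

In the linear case, also add all products of $2/\varrho$ elements. This gives error $O(\eta/\varrho)$ in $\|\cdot\|_{1/(2\varrho)}$ for all $|s|\le2$.

*Step 2: trading integrability for accuracy.* Suppose that $e^{\mathrm isQ}$ is represented within $\eta'$ in $\|\cdot\|_{8m}$ for all $|s|\le s_0$, where $m$ is a constant integer and $s_0\le2$. Choose an integer $M=e^{O(L)}$ with $M\ge2n\sup_{\Omega_0}|Q|$. Fix $s$, let $E=e^{\mathrm isQ/M}$, and let $f_j$ represent $E^j$ for $0\le j\le M$, with $f_0=1$.

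The residuals $\Delta_j=Ef_{j-1}-f_j$ have norm at most $2\eta'$, and telescoping gives
$$E^l=f_l+\sum_{j=1}^l\Delta_jE^{l-j}.$$
Substitute this identity into itself until the remainder has degree $m$ in the residuals. By Hölder's inequality, the remainder then has $\|\cdot\|_8$-norm at most $(2M\eta')^m$. The other terms form a polynomial of degree $O(m)$ in $E$ and the $f_j$.

On $\Omega_0$, a Taylor polynomial of constant degree approximates $E$ to any inverse polynomial accuracy. Add to the dictionary the functions $1$, $\mathbf 1_{\Omega_0}$ and $x_j\mathbf 1_{\Omega_0}/n$, and then all products of a bounded number of elements. It now represents $E^M=e^{\mathrm isQ}$ within $2(2M\eta')^m$ in $\|\cdot\|_8$.

*Step 3: conclusion.* For linear $Q$, take $m=5$. The error is at most $e^{O(L)}\eta^5\le\eta^2$.

For $Q=q$, take $m=\lfloor r/8\rfloor$. If $A_1$ is large, the error is $\eta^{\Omega(r)}$ for $|s|\le2/r$. Fact 2.1(ii) gives $\|e^{\mathrm isq}\|_8\le e^{O(L)}$ for complex $|s|<4$. So Lemma 2.5 gives error $e^{O(L)}\eta^{\Omega(r/\log r)}$ for $|s|\le1$. This is at most $\eta^2$ when $r$ and $A_1$ are large constants. ∎

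Let $Q=\sum_js_jQ_j$ be as in the proposition. Let $\eta=n^{-A-1}$, and choose a polynomially bounded integer $M\ge\eta^{-1}\sup_{\Omega_0}|Q|^2$ that is valid for all such $Q$. Apply Lemma 3.9 a constant number of times, and add all products of four elements. We obtain a dictionary $W_1,\dots,W_R$ that represents each $F_j=e^{\mathrm ijQ/M}$, $j\le M$, within $\eta/M$ in $\|\cdot\|_2$. Let $c_{jb}$ be the coefficients. It remains to remove the calls to $\mathcal W$.

**Rebuilding the dictionary.** We construct functions $U_{j1},\dots,U_{jR}$ and sets $\Omega_0\supseteq\Omega_1\supseteq\cdots$, such that the $U_{jb}$ are bounded on $\Omega_j$ by a fixed polynomial $B$. Stage $0$ consists of the constant function $F_0=1$.

At stage $j$, the *features* are the products of the functions $U_{j-1,b}$ with monomials of degree at most $2$. Let $\Phi$ map a coefficient vector to the corresponding combination of features in $L^2(\Omega_{j-1},\gamma)$. For a small inverse polynomial $\lambda$, let
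$$T=\Phi(\Phi^*\Phi+\lambda I)^{-1}\Phi^*$$
be the ridge regression operator. It is a contraction, and $\|F-TF\|\le\|F-\Phi a\|+\sqrt\lambda\,|a|$ for all $F$ and $a$. Set
$$U_{jb}=TW_b,\qquad\Omega_j=\{x\in\Omega_{j-1}:\max_b|U_{jb}(x)|\le B\}.$$

All features are polynomially bounded. Hence the coefficients of $U_{jb}$ can be estimated by Monte Carlo to any inverse polynomial accuracy, and we absorb this error below. The $U_{jb}$ have norm at most $2$, so Chebyshev's inequality gives $\gamma(\Omega_0\setminus\Omega_M)\le4MR/B^2\le\eta^2$ for a suitable $B$.

Let $e_j$ be the distance between $F_j$ and $\sum_bc_{jb}U_{jb}$ in $L^2(\Omega_j,\gamma)$, with $e_0=0$. On $\Omega_0$ we have $|e^{\mathrm iQ/M}-(1+\mathrm iQ/M)|\le\eta/M$. Multiplying the previous approximation by $1+\mathrm iQ/M$ gives a combination of features with polynomially bounded coefficients. For small enough $\lambda$, it follows that
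$$e_j\le\|F_j-TF_j\|+2\eta/M\le(1+\eta/M)\,e_{j-1}+4\eta/M.$$
Thus $e_M=O(\eta)$.

The dictionary $\mathcal U=\{U_{Mb}\mathbf 1_{\Omega_M}/B\}_b$ therefore represents $F_M=e^{\mathrm iQ}$ within $n^{-A}$. Its construction does not depend on $Q$. It is evaluated by running the $M$ stages at the given point, using only the stored coefficients. ∎

## 4 Recovering the Components: Proof of Theorem 1.3

**Theorem 4.1 (Parameter Recovery).** *In the setting of Theorem 3.1, suppose that any two components have total variation distance at least $1-n^{-C}$, where $C$ is a sufficiently large absolute constant. Then in time $\mathrm{poly}(n)$, with probability $1-2/n$, one can recover every weight to within $\varepsilon$ and every component to total variation distance $\varepsilon$, up to relabeling.*

*Proof.* Let $\kappa=n^{-C}$. Compute a $\kappa$-estimate $\hat p$ of $P$, and compute references by Proposition 3.2. For $x\sim p_i$ and $j\ne i$, the separation implies $\Pr[p_j(x)>\sqrt\kappa\,p_i(x)]\le\sqrt\kappa$. Together with Markov's inequality for $|\hat p-P|/p_i$, this gives
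$$\Pr_{x\sim p_i}\big[\,|\log\hat p(x)-\log(w_ip_i(x))|>\kappa^{1/4}\big]\le\kappa^{1/4}.\tag{11}$$

Take $n^2$ samples. For each sample $x$ and each reference $N$, interpolate $\log\hat p$ by a quadratic at the points $x+\kappa^{1/20}N^{1/2}v$, for $v\in\{0,\ e_a,\ e_a+e_b\}_{a\le b}$. Skip the pair if $\hat p$ vanishes at one of these points.

Suppose that $x\sim p_i$ and that $N$ fits $p_i$. Then $N$ and $\Sigma_i$ are within a factor $e^{O(L)}$ of each other. Each interpolation point therefore has law within $e^{O(L)}\kappa^{1/20}$ of $p_i$. By (11), with high probability the interpolant is within $e^{O(L)}\kappa^{3/20}\le\kappa^{1/10}$ of $\log(w_ip_i)$ in $L^2(p_i)$.

Keep a candidate $Q$ if $|Q-\log\hat p|\le\kappa^{1/20}$ on at least a $1/(2n)$ fraction of $n^3$ fresh samples. With high probability, the candidates just described are kept. Conversely, by (11), every kept candidate is within $2\kappa^{1/20}$ of some $\log(w_jp_j)$ on a set of $p_j$-measure at least $1/(4n)$.

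The Carbery–Wright inequality [CW01] states that $\Pr[|h|\le t(\mathbf Eh^2)^{1/2}]=O(\sqrt t)$ for a quadratic $h$ of a Gaussian vector. It shows that every kept candidate is within $O(n^2\kappa^{1/20})$ of the corresponding $\log(w_jp_j)$ in $L^2(p_j)$. So $e^Q$ is a multiple of a Gaussian density, whose mass and normalization are within $1/n$ of $w_j$ and $p_j$. Candidates for the same component have affinity close to $1$, and candidates for different components have affinity close to $0$. We output one from each group. ∎

For the mixtures of [DKPZ23], where $\Sigma_i\preceq I$ and the means are $\Delta$-separated, add $\mathcal N(0,I)$ noise to the samples. The covariances then lie between $I$ and $2I$, and pairwise overlaps are at most $e^{-\Delta^2/16}$. If $\Delta$ is at least a large constant multiple of $\sqrt{\log n}$, Theorem 4.1 recovers the means in Euclidean norm and the covariances in Frobenius norm to error $O(\varepsilon)$.

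## Appendix A: Omitted Proofs

**Proof of Lemma 2.4.** Let $u_1=u\mathbf 1_{|u|\le T}$, where $T=(3/\eta)^{r-1}$. Then $\|u-u_1\|_1\le\eta/3$ and $\|u_1\|_2\le T$. With $M$ samples, Chebyshev's inequality shows that, with probability $1-\eta$, the empirical and true second moment operators of $\Phi_y$ on $L^2(\gamma)$ differ by at most $(\eta M)^{-1/2}$ in Hilbert–Schmidt norm. In that case, simultaneously for all $u$,
$$\mathbf E_y|\langle u_1,\Phi_y\rangle|^2\le\max_b|\langle u_1,\Phi_{y_b}\rangle|^2+T^2(\eta M)^{-1/2}.$$
Choosing $M$ so that the last term is at most $\eta^2/9$ proves the first statement. The second follows from (3) with $B=1$. ∎

**Proof of Lemma 2.5.** Let $B$ bound the coefficient sums of the given representations. If $\max_W|\langle u,W\rangle|\le\eta/B$, then $|\langle u,F_z\rangle|\le2\eta$ on $[0,h]$. Fact 2.2 then bounds $|\langle u,F_z\rangle|$ by $2D\eta^{\Omega(1/\log(2/h))}$ for $|z|\le2$. Apply (3) with coefficient bound $DB/\eta$. Every other $u$ contributes a nonpositive value to the supremum. ∎

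**Proof of Proposition 3.5.** For a positive semidefinite matrix $\Theta$ with polynomially bounded trace, let
$$g_\Theta=\sum_{a,b}\Theta_{ab}D_a\overline{D_b}+\eta\bar q.$$
The divergence $\mathcal D(\Theta)=\int\big(p\log(p/g_\Theta)-p+g_\Theta\big)$ is at least $\|\sqrt p-\sqrt{g_\Theta}\|_{L^2}^2$. Up to an additive constant, it equals
$$\mathbf E_{\bar q}[g_\Theta/\bar q]-\mathbf E_p\log(g_\Theta/\bar q).$$
This is convex in $\Theta$ and has polynomially bounded stochastic gradients. Projected stochastic gradient descent therefore minimizes it to within $\kappa^2/100$ in polynomial time, with probability $1-n^{-5}$.

It remains to bound the minimum. Let $c_i$ be the coefficient vector approximating $\sqrt{p_i}$, and take $\Theta=\sum_iw_ic_ic_i^*$. Then $\|g_\Theta-p\|_{L^1}\le4\eta$, so $\Pr_p[p>(1+\sqrt\eta)g_\Theta]=O(\sqrt\eta)$. Using $g_\Theta\ge\eta\bar q$ and Cauchy–Schwarz,
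$$\mathcal D(\Theta)\le4\eta+\sqrt\eta+O(\eta^{1/4})\big(e^{O(L)}+\log(1/\eta)\big)\le\kappa^2/100.$$
The computed function thus has divergence at most $\kappa^2/50$, and so is within $\kappa/2$ of $p$ in $L^1$. It is bounded by $\mathrm{poly}(n)\,\bar q$, as required. ∎
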